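# A Cost Floor Independent of Team Size for Event-Triggered Centroid Coverage of a Gaussian Drifting Along a Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** In event-triggered coverage control, each global update directs every agent to the centroid of its Voronoi cell. Zhu, Shi, Jones, and Malikopoulos showed how to hold the average rate of these updates at a prescribed value. We ask how much coverage that rate can buy. Let a Gaussian density of width $\sigma$ drift steadily along a line, by a small distance $h$ per update on average, and let the agents neither overshoot their references nor pass each other. We prove that the long-run coverage cost is at least $(\sqrt\pi/2-o(1))\sigma h$ for every update schedule and every number of agents. For agents that reach their references in one sample, and teams much larger than $\sqrt{\sigma/h}$, the threshold-adaptive trigger and the periodic schedule both have cost $(\sqrt\pi+o(1))\sigma h$. In this regime no trigger improves on a clock by more than a factor of two, whereas changing the references improves on it by an unbounded factor. The bounds extend to planar grid formations. For other planar formations we prove a weaker bound that depends on the workload that agents retain over time.

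## I. Introduction

### A. Background

Centroid-based coverage control moves each agent toward the weighted centroid of its Voronoi cell [2], thereby carrying out Lloyd's algorithm [3]. In the architecture of Zhu et al. [1], centroids and model predictive control (MPC) plans are refreshed only at global events. An adaptive threshold keeps the $i$th event within a bounded distance of time $\alpha i$. With five agents and a moving Gaussian component, they report costs a few percent below those of periodic schedules with equally many updates.

Their guarantees concern the number of updates and leave the attainable cost open. One might hope to lower the cost by designing a better trigger, or by adding agents, which leaves the number of global updates unchanged. We show that both remedies are limited.

The intuition is that an agent advances only when its cell is lopsided. For a dense formation to advance by $h$ per update, successive gaps must differ by order $h$. Across the width $\sigma$ of the density they grow to order $\sqrt{\sigma h}$, and any further agents trail behind.

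### B. Related Work

*1) Coverage of moving densities:* The lag of centroid tracking is well known. It motivates controllers that compensate for the motion of the density [4], [5], planners for reference trajectories [6], and Lloyd iterations transported by a diffeomorphism [7]. Simulations in [8] show interior agents lagging because the motion of the domain reaches them only through feedback. These works design better controllers. We bound what any schedule can achieve with ordinary centroid references.

*2) Update counts and event triggering:* The closest quantitative results concern static densities. On an interval with constant density, Lloyd's algorithm with $M$ agents has convergence factor $1-\Theta(M^{-2})$ [9], and coverage laws with memory can converge faster [10]. Such rates do not determine the cost for a moving density. For a scalar integrator driven by noise, event triggering improves on periodic sampling by a factor of three [11]. We know of no earlier lower bound for centroid coverage that holds uniformly over schedules and team sizes.

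Our proofs use three classical tools: the contraction properties of Lloyd's map for log-concave densities [12], Lindley's queue recursion [13], and Gaussian integration by parts in the manner of Stein [14].

### C. Contributions and Organization

For a steadily drifting Gaussian, we establish:

1. A finite-run lower bound on a line, for agents that neither overshoot nor pass. It covers all team sizes and all schedules, including those that know the future.
2. The exact leading cost $\sqrt\pi\,\sigma h$ for large teams with ideal tracking, under any schedule with the timing guarantee of [1].
3. For ideal tracking in the plane, the same bounds for grids and a workload-dependent bound for arbitrary formations.

Section II gives the model, and Section III proves the main theorem. Section IV applies it to the trigger of [1]. Section V treats the plane, and Section VI lists what remains open.

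## II. Preliminaries and problem formulation

We measure length in units of $\sigma$. A cost $Ch$ in these units is $C\sigma h$ in physical units. Let $X$ be standard normal, with density $\varphi$ and distribution function $\Phi$.

A *configuration* is a vector $p$ with $p_1\le\dots\le p_M$. Inequalities, maxima, and addition of scalars act componentwise. Cell $m$ is $[b_{m-1},b_m]$, where $b_m=(p_m+p_{m+1})/2$, $b_0=-\infty$, and $b_M=\infty$. Let $\mu_m$ be its Gaussian mass and $L(p)_m$ its centroid. The centroid of a one-point cell is that point. Define

$$D_p(x)=\min_m|x-p_m|,\qquad H(p)=\mathbb E\,D_p(X)^2 .$$

Minkowski's inequality gives

$$\big|\sqrt{H(p)}-\sqrt{H(q)}\big|\le\|p-q\|_\infty. \tag{1}$$

Assigning the cells of $p$ to the points of $q$ gives

$$H(q)\le H(p)+\sum_m\mu_m\big(|q_m-L(p)_m|^2-|p_m-L(p)_m|^2\big). \tag{2}$$

A minimizer $p^*$ of $H$ exists, has distinct entries, and satisfies $L(p^*)=p^*$ and $H(p^*)=\Theta(M^{-2})$ [15].

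At sample $k$ the density is $\varphi(\cdot-y_k)$, where

$$|y_k-vk|\le\beta,\qquad v>0 . \tag{3}$$

Constant speed corresponds to $\beta=0$. A fixed periodic stop-and-go pattern, scaled to mean speed $v$, has $\beta=O(v)$.

Events occur at integer times $0=k_0<k_1<\cdots$, and $S_k=\#\{i:k_i<k\}$. With $p(k)$ denoting the agent positions, event $i$ issues the centroid references

$$c(i)=\Gamma(p(k_i),y_{k_i}),\qquad \Gamma(p,y):=y+L(p-y).$$

As in [1], performance is the time-averaged coverage cost

$$J_T=\frac1T\sum_{k=1}^TH_k,\qquad H_k=H(p(k)-y_k).$$

A schedule is *regulated*, with period $\alpha\ge1$, if

$$|k_i-\alpha i|\le B\quad\text{for all }i. \tag{4}$$

This is the timing guarantee of [1]. For such schedules we put $\gamma=\beta+Bv$.

## III. A cost floor for centroid tracking

### A. Travelling barriers

We compare the team with a formation that advances by at most $s$ per update.

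**Lemma 1 (Order properties).** *The map $L$ is continuous and order preserving. For $t>0$ we have $L(p+t)\le L(p)+t$, strictly in every component if $p$ has distinct entries. Consequently, $\Gamma$ is order preserving in both arguments.*

*Proof.* The centroid of an interval is continuous and nondecreasing in each endpoint. The centroid of $[a+t,b+t]$, minus $t$, is the mean of the density proportional to $e^{-tx}\varphi(x)$ on $[a,b]$. Its derivative in $t$ is minus the variance, which is negative if $a<b$. ∎

**Lemma 2 (Barrier).** *For all $M\ge1$ and $s,R>0$, there is a configuration $\xi$ with*

$$\xi=\max\{L(\xi)-s,\,-R\}. \tag{5}$$

*Put $W=H(\xi)$ if $\xi_1>-R$, and $W=\int_{-R}^\infty D_\xi^2\varphi$ otherwise. Then:*

*(a) Every configuration $p\le\xi$ satisfies $H(p)\ge W$.*

*(b) If $R\ge2M(s+1)$, then $L(\xi)=\xi+s$ and $\xi$ has distinct entries.*

We call $\xi$ a *barrier* of speed $s$ and depth $R$. In case (b) we call it a *travelling formation*.

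*Proof.* Choose $t\ge0$ with $p^*+t\ge-R$, and iterate $p\mapsto\max\{L(p)-s,-R\}$ from $p^*+t$. By Lemma 1 the iterates are nonincreasing. They are bounded below, so they converge to a solution of (5).

(a) Let $j$ be the number of entries of $\xi$ equal to $-R$. If $j\ge1$, first replace $p$ by $\max\{p,-R\}$. This does not increase $D_p$ on $[-R,\infty)$. Now define

$$p'_m=p_m=\xi_m\quad(m\le j),\qquad p'_m=\min\{L(p)_m,\xi_m\}\quad(m>j).$$

Then $p'$ is a configuration with $p'\le\xi$, and $H(p')\le H(p)$ by (2).

If $p\ge\xi-t$ with $t\ge0$, Lemma 1 gives $L(p)_m\ge\xi_m+s-t$ for $m>j$. Hence $p'\ge\xi-\max\{t-s,0\}$. Finitely many repetitions therefore reach $\xi$, so $H(p)\ge H(\xi)$. If $j\ge1$, subtract the integrals over $(-\infty,-R]$, where $D_p=D_\xi$.

(b) The centroid of $(-\infty,0]$ is $-\sqrt{2/\pi}$. By the proof of Lemma 1,

$$\xi_m+s\ge L(\xi)_m>\min\{b_m,0\}-1.$$

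Thus

$$\xi_m\le-s-1\quad\Longrightarrow\quad m<M\ \text{ and }\ \xi_{m+1}-\xi_m<2(s+1). \tag{6}$$

Backward induction gives $\xi_1>-2M(s+1)\ge-R$, so $L(\xi)=\xi+s$. If $\xi_m=\xi_{m+1}$, then $L(\xi)_m\le\xi_m$, a contradiction. ∎

### B. Assumption and main theorem

**Assumption 1.** The agents keep their strict order, and for all $m$ and $k$,

$$p_m(k)\le\max\big(\{p_m(0)\}\cup\{c_m(i):k_i<k\}\big).$$

This holds whenever each agent stays between its event-time position and its reference, whatever its speed limit. It also holds for identical linear trackers that start at rest and have a nonnegative impulse response of unit sum. Tracking is *ideal* if $p(k)=c(i)$ for $k_i<k\le k_{i+1}$.

**Theorem 1 (Three cost bounds).** *For each $\epsilon\in(0,1)$ there are $h_0,R,K>0$, depending only on $\epsilon$, such that the following hold under (3) and Assumption 1, for all $M\ge1$ and $0<h\le h_0$.*

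1. *If $p_M(0)\le d$ with $d\ge0$, every schedule with $S_T\le vT/h$ satisfies*
$$\sqrt{J_T}\ \ge\ \Big(1-\frac{d+R}{vT}\Big)\sqrt{\frac{(\sqrt\pi-\epsilon)h}{2}}-2\beta .$$
2. *Every regulated schedule with $v\alpha=h$ satisfies*
$$\liminf_{k\to\infty}\sqrt{H_k}\ \ge\ \sqrt{(\sqrt\pi-\epsilon)h}-h-2\gamma .$$
3. *If, in the setting of 2), tracking is ideal and $M\sqrt h\ge K$, then*
$$\limsup_{k\to\infty}\sqrt{H_k}\ \le\ \sqrt{(\sqrt\pi+\epsilon)h}+h+2\gamma .$$

*Proof.* Take $h_0,R,K$ from Lemma 3 below.

*Part 1: bound the positions by a queue.* Fix $s\in(0,h]$ and a barrier $\xi$ of speed $s$ and depth $R$. For $d\ge\max\{p_M(0),0\}$, define

$$w_0=d+R,\qquad w_{k+1}=\max\{w_k+s(S_{k+1}-S_k)-v,\ 0\}. \tag{7}$$

Put $A_k=\beta+vk+w_k$. This sequence is nondecreasing, satisfies $A_k\ge y_k$, and increases by at least $s$ after each event.

We claim that $p(k)\le\xi+A_k$ for all $k$. This holds at $k=0$ because $\xi\ge-R$. If it holds at an event $k=k_i$, then Lemma 1 and (5) give

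$$c(i)\le\Gamma(\xi+A_k,A_k)=L(\xi)+A_k\le\xi+A_{k+1}.$$

Assumption 1 and the monotonicity of $A_k$ complete the induction.

Hence $p(k)-y_k\le\xi+2\beta+w_k$. By (1) and Lemmas 2(a) and 3(a),

$$\sqrt{H_k}+2\beta+w_k\ \ge\ \sqrt{(\sqrt\pi-\epsilon)s}. \tag{8}$$

*Part 2: arbitrary schedules.* Let $N$ count the samples $k\in\{1,\dots,T\}$ with $w_k>0$. At each such sample, (7) subtracts the full amount $v$. Therefore

$$0\le w_T\le w_0+sS_T-vN.$$

Put $\kappa=1-(d+R)/(vT)$, which we may assume is positive. The fraction of samples with $w_k=0$ is at least $\kappa-s/h$. By (8), at least this fraction satisfy

$$(\sqrt{H_k}+2\beta)^2\ge(\sqrt\pi-\epsilon)s.$$

The left side does not depend on $s$. Integrating over $s$ gives

$$\frac1T\sum_{k=1}^T(\sqrt{H_k}+2\beta)^2\ge(\sqrt\pi-\epsilon)\int_0^{\kappa h}\Big(\kappa-\frac sh\Big)ds=\frac{(\sqrt\pi-\epsilon)\kappa^2h}{2}.$$

Minkowski's inequality proves 1).

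*Part 3: regulated schedules.* Unrolling (7) gives

$$w_k=\max\Big\{w_0+sS_k-vk,\ \max_{1\le j\le k}\big[s(S_k-S_j)-v(k-j)\big]\Big\}.$$

By (4), $S_k-S_j\le1+(k-j+2B)/\alpha$. For $s<h$, the first term tends to $-\infty$ and the others are at most $h+2Bv$. Substituting in (8) and letting $s\uparrow h$ proves 2).

*Part 4: attainment.* Now let $\xi$ be a travelling formation of speed $h$. Put $x_i=p(k_i)-hi$ and $z_i=y_{k_i}-hi$. Then $|z_i|\le\gamma$ and

$$x_{i+1}=\Gamma(x_i,z_i)-h.$$

Define $\omega(u)=\max_\pm\|L(\xi\pm u)-L(\xi)\|_\infty$. By Lemma 1, $\omega$ is continuous and $\omega(u)<u$ for $u>0$, so its iterates tend to zero. If $\|x_i-\xi\|_\infty\le\gamma+u$ with $u\ge0$, then

$$x_{i+1}\le\Gamma(\xi+\gamma+u,\gamma)-h\le\xi+\gamma+\omega(u).$$

The corresponding lower bound holds in the same way. Thus $\limsup_i\|x_i-\xi\|_\infty\le\gamma$.

For $k_i<k\le k_{i+1}$ we have $p(k)=x_{i+1}+h(i+1)$ and $|y_k-h(i+1)|\le h+\gamma$. Consequently,

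$$\limsup_k\|p(k)-y_k-\xi\|_\infty\le h+2\gamma.$$

Now (1) and Lemma 3(b) prove 3). ∎

**Remark 1 (Compact corridors).** Suppose the agents and density are confined to an interval that extends at least $\max\{R,3\sqrt{\log(1/h)}\}$ beyond $y_0,\dots,y_T$ on each side. Then 1) holds with $J_T+O(h^2)$ in place of $J_T$.

Indeed, the right wall only lowers the last centroid. The left wall is the cell boundary between agent 1 and its mirror image, which lies at or below $y_k-R\le\xi_1+A_k$. Part 1 therefore applies with a barrier for $M+1$ agents. At samples with cost at most one, the omitted Gaussian tails contribute $O(h^2)$. At all other samples, (8) is trivial.

### C. Computing the barrier cost

**Lemma 3 (Barrier cost).** *For each $\epsilon\in(0,1)$ there are $h_0\in(0,1/5]$ and $R,K>0$ such that, for all $M$ and $0<s\le h_0$:*

*(a) Every barrier of speed $s$ and depth $R$ has $W\ge(\sqrt\pi-\epsilon)s$.*

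*(b) Every travelling formation of speed $s$ with $M\sqrt s\ge K$ has $H(\xi)\le(\sqrt\pi+\epsilon)s$.*

*Proof.* We prove (a) here and (b) in the Appendix. The function

$$g_0(x)=\tfrac13e^{x^2/6}\int_x^\infty e^{-t^2/6}\,dt$$

satisfies $xg_0-3g_0'=1$, and $g_0(x)\le1/x$ for $x>0$. By the symmetry $(x,t)\mapsto(-x,-t)$,

$$\mathbb E\,g_0(X)=\frac1{3\sqrt{2\pi}}\iint_{x<t}e^{-x^2/3-t^2/6}\,dx\,dt=\frac{\sqrt{3\pi}\sqrt{6\pi}}{6\sqrt{2\pi}}=\frac{\sqrt\pi}2 .$$

For $n\ge4$, let $\chi$ be a smooth even cutoff that equals one on $[-n,n]$ and vanishes outside $[-n-1,n+1]$. Take it nonincreasing in $|x|$, with $|\chi'|\le2$. Then $g=\chi g_0$ satisfies

$$xg-3g'=\chi-3\chi'g_0\le1+6/n. \tag{9}$$

Let $\xi$ be a barrier of depth $R\ge n+3$, or a travelling formation. Write $D=D_\xi$, let $Q(x)$ be the entry of $\xi$ nearest to $x$, and put $e=x-Q(x)$. Every entry with $g(\xi_m)\ne0$ has its centroid at $\xi_m+s$. Hence

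$$\mathbb E[g(Q)e]=s\,\mathbb E\,g(Q).$$

Since $(D^2)'=2e$ almost everywhere, integration by parts gives

$$2\,\mathbb E[ge]=\mathbb E[D^2(Xg-g')].$$

Let $\delta=\max_{|x|\le n+2}D(x)$, and suppose $\delta<1$. Along the segment from $Q(x)$ to $x$, the function $D$ grows at unit rate. If this segment meets the support of $g$, it follows that $|x|\le n+2$ and $|e|\le\delta$. Otherwise $g(Q)$, $g(x)$, and $g'(x)$ all vanish. Expanding $g(Q)=g-g'e+\rho$, with $|\rho|\le\|g''\|_\infty e^2/2$, therefore yields

$$\Big|\mathbb E[D^2(Xg-3g')]-2s\,\mathbb Eg\Big|\le\delta\big(\|g''\|_\infty W+2s\|g'\|_\infty\big). \tag{10}$$

Because $D$ is 1-Lipschitz,

$$W\ge\tfrac23\varphi(n+3)\min\{\delta,1\}^3. \tag{11}$$

If $W\ge2s$, there is nothing to prove. Otherwise (11) shows that $\delta\to0$ as $s\to0$, uniformly in $M$. Then (9) and (10) give

$$\frac Ws\ge\frac{2\,\mathbb Eg}{1+6/n}-o(1).$$

The first term tends to $\sqrt\pi$ as $n\to\infty$. Choose $n$ large, set $R=n+3$, and then choose $h_0$ small. ∎

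## IV. Case I: threshold-adaptive triggering in a corridor

The trigger of [1] monitors the largest of three quantities: agent displacement, prediction error, and centroid drift within the held cells. Suppose this statistic is at most $E$ during the first $\lceil\alpha\rceil$ steps of every cycle. Theorem 1 of [1], its finite-run remark, and its coverage corollary then give (4). The constant $B$ depends only on $E$, $\alpha$, the adaptation gain, the initial threshold, and the interval cap $N_{\max}$.

**Corollary 1 (Limit on the gain from triggering).** *Fix the trigger parameters. Assume ideal, disturbance-free tracking and $\|c(0)-p(0)\|_\infty\le1$. Let $v\to0$ with $\beta=O(v)$ and $M\sqrt v\to\infty$, and put $h=v\alpha$.*

*For both the threshold-adaptive trigger and the periodic schedule $k_i=\lfloor\alpha i\rfloor$, the lower and upper limits of $J_T$ as $T\to\infty$ are $(\sqrt\pi+o(1))h$. Every schedule with $k_i/i\to\alpha$ satisfies*

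$$\liminf_{T\to\infty}J_T\ge(\sqrt\pi/2-o(1))h.$$

*Proof.* The map $\Gamma$ preserves order and commutes with common translations of its arguments. It is therefore 1-Lipschitz in the maximum norm.

Centroid drift is thus at most $vN_{\max}+2\beta$, and the displacement in each cycle is at most the larger of this number and the previous displacement. The prediction error is zero. For small $v$ we may take $E=1$, so $\gamma=O(h)$.

The first claim follows from statements 2) and 3) of Theorem 1. For the second, apply statement 1) with any $h'<h$, let $T\to\infty$, and let $h'\uparrow h$. ∎

**Remark 2 (The references cause the floor).** Keep the periodic schedule and ideal tracking, but issue the references $y_{k_i}+p^*$. This is the simplest case of transporting a static solution with the density, as in [7]. By (1), its cost is $O(M^{-2}+h^2)$. In the regime of Corollary 1, every schedule with centroid references is worse by a factor $\Omega(\min\{M^2h,1/h\})$, which diverges.

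Statement 1) also gives a minimum budget. At constant speed, a long-run cost within a fixed factor of $H(p^*)$ requires $\Omega(M^2)$ global centroid updates per standard deviation travelled. This amounts to $\Omega(M^3)$ local solves.

## V. Case II: planar coverage

In this section the density is a standard isotropic Gaussian centred at $(y_k,0)$, the agents start at distinct points, and tracking is ideal. We use the planar analogues of $H$, $H_k$, and $J_T$, for which (2) remains valid.

### A. Grid formations

**Corollary 2 (Grids).** *Suppose the agents start on a product grid with $M$ columns and $M'$ rows, parallel to the axes and arbitrarily spaced. Statements 1) and 2) of Theorem 1 hold for all $M$ and $M'$, with $p$ denoting the column positions. Statement 3) holds with an additional term $O(1/M')$.*

*Proof.* The cells are rectangles and the density is a product, so the centroids again form a grid. The columns follow the model of Section II. The row positions $q$ follow $q\mapsto L(q)$, and the cost is the sum of the two one-dimensional costs. Part 4 of the proof of Theorem 1, with $h=\gamma=0$, shows that $q$ tends to the optimal $M'$-point configuration. ∎

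### B. Arbitrary formations

In the plane, agents can move around each other, and the order argument fails. Let $\mu_m(i)$ be the mass of cell $m$ at event $i$, and define the *retained workload*

$$\theta=\sum_m\theta_m,\qquad\theta_m=\liminf_{i\to\infty}\mu_m(i).$$

If the cell masses converge, then $\theta=1$, whatever the shape of the formation.

**Theorem 2 (Planar bound).** *There is an absolute constant $c>0$ with the following property. If $y_k=vk$, $k_i/i\to\alpha$, $h=v\alpha\le1$, and $\theta>0$, then*

$$\limsup_{T\to\infty}J_T\ \ge\ \frac{c\,\theta h}{\sqrt{\log(2/(\theta h))}}.$$

*Proof.* We may assume that $\bar J=\limsup J_T$ is finite. After restarting the clock at a later event, we may also assume $\mu_m(i)\ge\theta_m/2$ for all $m$ and $i$.

Let $X$ be a standard planar Gaussian vector. For any set of positions $q$, the triangle inequality gives $D_q(x)\le\sqrt{H(q)}+|x|+\sqrt2$. Using $1-e^{-t}\le t$ and $X_1\le\ell+(X_1-\ell)_+$, we obtain, for $\ell\ge1$,

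$$\begin{aligned}H(q)-H(q+(v,0))&=\mathbb E\big[D_q^2(1-e^{-vX_1-v^2/2})\big]\\&\le v\,\mathbb E[D_q^2(X_1+v/2)]\\&\le v\big[(\ell+1)H(q)+Ce^{-\ell^2/4}\big].\end{aligned}$$

Here $C\ge1$ is absolute, and the last step uses $v\le1$ and $3\,\mathbb E(X_1-1)_+<1/2$.

Apply this with $q=p(k+1)-(y_{k+1},0)$, apply (2) at each event, and sum over $k<T$. By Cauchy–Schwarz over the $S_T$ moves of each agent,

$$\frac1{2S_T}\sum_m\theta_m|p_m(T)-p_m(0)|^2\le H_0+vT\big[(\ell+1)J_T+Ce^{-\ell^2/4}\big].$$

If $T$ is an event time, Minkowski's inequality on cell $m$ gives

$$\sqrt{\theta_m/2}\,|p_m(T)-(y_T,0)|\le\sqrt{H_T}+\sqrt2=O(\sqrt T).$$

Thus each agent with $\theta_m>0$ has displacement $(1+o(1))vT$. Dividing by $vT$ and letting $T\to\infty$ along event times yields

$$\theta h/2\le(\ell+1)\bar J+Ce^{-\ell^2/4}.$$

Choose $\ell$ so that $Ce^{-\ell^2/4}=\theta h/4$. ∎

## VI. Conclusion

For a Gaussian drifting along a line and agents that neither overshoot nor pass, an update budget imposes a coverage cost that additional agents cannot remove. For slow drift and large teams with ideal tracking, the trigger of [1] matches periodic updating to leading order and is within a factor of two of every schedule.

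Three questions remain open. We have not determined whether unregulated schedules can realize any of the factor of two. We have not excluded planar teams that avoid the floor by continually rotating agents out of service. Finally, our results do not cover overshooting trackers or motion without net drift, so they make no claim about the particular five-agent experiment in [1].

## Appendix: Proof of Lemma 3(b)

Fix $n\ge4$, and consider travelling formations with $s\to0$ and $M\sqrt s\to\infty$. Write $D=D_\xi$ and $r_m=(\xi_{m+1}-\xi_m)/2=D(b_m)$. We call $b_1,\dots,b_{M-1}$ the boundaries. With $e$ as in Section III-C, put

$$f=D^2\varphi,\qquad G(x)=\int_{-\infty}^xe\varphi,\qquad U(x)=-\int_{-\infty}^xtf(t)\,dt .$$

Differentiating $f$ shows that $f=2G+U$. The centroid condition gives $G(b_m)=s\Phi(b_m)$ for $0\le m\le M$. On each cell, $G$ first decreases and then increases, so $G\le s$. Therefore

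$$f\le2s+U,\qquad f(b_m)=2s\Phi(b_m)+U(b_m),\qquad U(\infty)=-2s. \tag{12}$$

*Step 1: few boundaries lie beyond a large gap.* Suppose $|b_m|\ge1$ and $r=r_m\ge\sqrt{12s}$. Let $r'$ be the half-gap at the next boundary away from the origin, if one exists. The intervening cell has length $\ell=r+r'$, and its centroid is at distance at least $u=r-s$ from $b_m$.

At distance $t$ from $b_m$, the density is proportional to $e^{-|b_m|t-t^2/2}$. Its ratio to $e^{-t}$ is decreasing. Comparing means on $[0,\ell]$ gives

$$u\le1-\frac{\ell}{e^\ell-1}\le\frac{3\ell}{6+\ell}.$$

The second inequality is equivalent to $(6-2\ell)(e^\ell-1)\le6\ell+\ell^2$, which follows from the power series.

Thus $u\le1$ and $\ell\ge2u+\tfrac23u^2$. For $s\le1/5$ we have $u^2\ge\frac34r^2$, so

$$r'\ge r-2s+\tfrac12r^2\ge r+\tfrac13r^2 .$$

Since $r\le2$, this implies $1/r'\le1/r-1/5$. By iteration, at most $5/\sqrt{12s}$ boundaries lie beyond $b_m$.

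*Step 2: the gaps behind the centre are small.* Put $a=-n-3$. Since $U\ge0$ on $(-\infty,0]$, (12) gives $r_m^2\ge2s\Phi(a)$ at every boundary in $[a,0]$. There are therefore $O_n(s^{-1/2})$ such boundaries.

On a bounded cell in $[0,\infty)$, the centroid is at most the midpoint, so $r_m\ge r_{m-1}+2s$. After $j$ such cells, the half-gap is at least $2sj$ and the boundary is at least $2sj^2$. Step 1 applies once $j\ge\sqrt{3/s}$. Hence $[a,\infty)$ contains only $O_n(s^{-1/2})$ boundaries.

Because $M\sqrt s\to\infty$, eventually more than $5/\sqrt{12s}$ boundaries lie below $a$. Step 1 then forces $r_m^2<12s$ at every boundary in $[a,-1]$.

Each $x\in[-n-1,-3]$ lies in some $[\xi_m,\xi_{m+1}]$. By (6), $r_m<2$, so $b_m\in[a,-1]$. Thus

$$D^2\le12s\quad\text{on }[-n-1,-3]. \tag{13}$$

*Step 3: control the tails.* For small $s$, (13) implies that some boundary $b$ lies in $[-4,-3]$. By (12), $U(b)\le f(b)\le12s$. On $[b,0]$,

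$$(2s+U)'=|x|f\le|x|(2s+U).$$

Grönwall's inequality gives $2s+U(0)\le C_1s$, with $C_1=14e^8$. Since $U$ is maximal at zero, (12) yields

$$f\le C_1s,\qquad\int|x|f=2U(0)+2s\le2C_1s. \tag{14}$$

In particular, $W=H(\xi)\le4C_1s$. By (11), the quantity $\delta$ in (10) tends to zero.

*Step 4: evaluate the cost.* By the identity in (9),

$$H(\xi)=\mathbb E[D^2(Xg-3g')]+3\,\mathbb E[D^2\chi'g_0]+\mathbb E[D^2(1-\chi)].$$

The derivative $\chi'$ is positive only within $[-n-1,-n]$. Bounding the three terms by (10), (13), and (14), respectively, gives

$$\limsup\frac{H(\xi)}s\le\sqrt\pi+72\int_{-n-1}^{-n}g_0\varphi+\frac{2C_1}n .$$

The last two terms vanish as $n\to\infty$. This proves (b) for sufficiently small $h_0$ and sufficiently large $K$. ∎
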